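\documentclass{article}

\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{amsmath}
\usepackage[margin=2.4cm]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Identifiability of countable multivariate logistic mixture models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mixtures with infinitely many components are common in nonparametric modeling, and their components can be interpreted only if the mixing distribution is identifiable. We study this question for multivariate logistic mixtures, with no condition on the locations or the weights. When each parameter ranges over its own set, countable mixtures are identifiable if and only if the scales of at least one coordinate contain no strictly decreasing sequence and the shapes contain no strictly increasing sequence. We also give exact criteria for convex sets of scale vectors, for constraints on a power mean of the scales and, when the shapes are at most $1/2$, for every bounded set of scale vectors. The bound $1/2$ is optimal.
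\end{abstract}

\section{Introduction}

A mixture model describes data drawn from several unobserved populations~\cite{MP}. When the number of populations cannot be bounded in advance, one allows countably many components, as in Dirichlet process mixtures~\cite{Lo}.

Logistic components are useful when Gaussian tails are too light. Malik and Abraham~\cite{MA} extended Gumbel's bivariate logistic distribution to any dimension, and Satterthwaite and Hutchinson~\cite{SH} added a shape parameter to the bivariate law.

The components of a mixture can be estimated consistently only if the mixture determines them. For finite mixtures this has been studied by Teicher~\cite{Te}, Yakowitz and Spragins~\cite{YS}, and Holzmann et al.~\cite{HMG}, among others. Shi, Zheng and Han~\cite{SZH} treated finite logistic mixtures in dimension one, and in higher dimension with a common scale vector. They conjectured that the scale vector need not be common. The closest work to ours is that of Shi~\cite{Shi}, who proved this conjecture, also with a free shape. He further classified the equalities between mixtures that have finitely many scale vectors and compactly supported locations and shapes, and showed that one logistic law is a continuous location mixture of others. For infinite mixtures of other kernels, Le et al.~\cite{LBRH} derive non-identifiability from differential equations in the parameters, and Nguyen and Nguyen~\cite{NN} study compact parameter sets for the univariate Gaussian.

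In this paper we pass from finite to countable mixtures. There may be infinitely many scale vectors, the locations may be unbounded or dense, and the weights may decay arbitrarily slowly. Identifiability then holds for some parameter sets and fails for others, and we find the exact boundary for the usual kinds of constraints. Theorem~\ref{thm:product} contains both theorems of~\cite{SZH} and the identifiability theorem for finite mixtures in~\cite{Shi}.

\section{Main results}

\subsection{Multivariate logistic mixture models}

For $\theta=(\mu,\sigma,\alpha)\in\R^p\times(0,\infty)^p\times(0,\infty)$, consider the distribution function
\begin{equation}
L(x;\theta)=\Big[1+\sum_{k=1}^p\exp\big(-(x_k-\mu_k)/\sigma_k\big)\Big]^{-\alpha}.
\end{equation}
We call $\mu$ the location, $\sigma$ the scale vector and $\alpha$ the shape. The model of~\cite{MA,SZH} is the case $\alpha=1$. A mixing distribution $G$ gives the mixture $H(x,G)=\int L(x;\theta)\,dG(\theta)$. The mixture is \emph{countable} if $G$ is discrete, with finitely or infinitely many atoms.

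Let $W_\alpha$ be a gamma variable of shape $\alpha$ and let $E_1,\dots,E_p$ be standard exponential variables, all independent. Conditioning on $W_\alpha$ shows that $L$ is the distribution function of the vector with coordinates $\mu_k+\sigma_k(\log W_\alpha-\log E_k)$. Its characteristic function is therefore $e^{i\ip\mu t}\phi_{\sigma,\alpha}(t)$, where
\begin{equation}\label{eq:cf}
\phi_{\sigma,\alpha}(t)=\frac{\Gamma(\alpha+i\ip\sigma t)}{\Gamma(\alpha)}\prod_{k=1}^p\Gamma(1-i\sigma_kt_k).
\end{equation}
We write $f_{\sigma,\alpha}$ for the density when $\mu=0$. We shall use the beta--gamma identity
\begin{equation}\label{eq:beta}
W_\alpha\overset{d}{=}U\,W_\beta\qquad(\alpha<\beta),
\end{equation}
in which $U$ is Beta$(\alpha,\beta-\alpha)$ and independent of $W_\beta$. It implies $|\phi_{\sigma,\alpha}|\le|\phi_{\sigma,\beta}|$.

Let $t^+$ and $t^-$ be the coordinatewise positive and negative parts of $t$, and put
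\[
h_\sigma(t)=\max\{\ip\sigma{t^+},\ip\sigma{t^-}\}=\tfrac12\Big(\sum_k\sigma_k|t_k|+|\ip\sigma t|\Big).
\]
By Stirling's formula, $|\Gamma(\beta+iy)|\asymp(1+|y|)^{\beta-1/2}e^{-\pi|y|/2}$ on $\R$ for each $\beta>0$. Hence
\begin{equation}\label{eq:size}
|\phi_{\sigma,\alpha}(t)|\asymp(1+|\ip\sigma t|)^{\alpha-1/2}\prod_k(1+\sigma_k|t_k|)^{1/2}\;e^{-\pi h_\sigma(t)},
\end{equation}
with constants depending only on $\alpha$ and $p$. The digamma function and its derivatives are $O(1+|y|)$ on the line $\beta+iy$. So for fixed $\alpha$, bounded $\sigma$ and each multi-index $j$,
\begin{equation}\label{eq:der}
|\partial^j\phi_{\sigma,\alpha}(t)|\le C_j(1+|t|)^{|j|}|\phi_{\sigma,\alpha}(t)|.
\end{equation}

\subsection{Identifiability}

Let $S\subset(0,\infty)^p$ and $A\subset(0,\infty)$ be the nonempty sets of allowed scale vectors and shapes. We call $(S,A)$ \emph{identifiable} if $H(\cdot,G_1)=H(\cdot,G_2)$ implies $G_1=G_2$ for all discrete distributions $G_1,G_2$ on $\R^p\times S\times A$.

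A set of real numbers is \emph{well-ordered} if it contains no infinite strictly decreasing sequence, that is, if every nonempty subset has a least element. It is \emph{reverse well-ordered} if it contains no infinite strictly increasing sequence.

\begin{thm}\label{thm:product}
Let $p\ge1$ and $S=S_1\times\dots\times S_p$. Then $(S,A)$ is identifiable if and only if $A$ is reverse well-ordered and at least one of $S_1,\dots,S_p$ is well-ordered.
\end{thm}

Two finite mixtures use only finitely many parameter values, so the conjecture of~\cite{SZH} is a special case. For the original model $A=\{1\}$, it is enough that one coordinate of the scale vector be fixed or lie on a grid, while the other $p-1$ are free. The direction of accumulation matters. When $p=1$, the scales $\{2-1/n\}$ are identifiable and the scales $\{1+1/n\}$ are not.

For general $S$ we need a substitute for a least element. Let $p\ge2$ and $\sigma\in T\subset(0,\infty)^p$. We call $\sigma$ a \emph{corner} of $T$ if there are $c\ge0$ and vectors $a,b\in[0,\infty)^p$ with disjoint supports and $\ip a\sigma=\ip b\sigma=1$ such that
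\begin{equation}\label{eq:corner}
\max\{\ip a\tau,\ip b\tau\}\ge1+c\,|\ip{a-b}\tau|
\end{equation}
for all $\tau\in T$. The corner is \emph{sharp} if we can take $c>0$. When $p=2$, a corner is a point such that no point of $T$ is smaller in both coordinates, and a sharp corner is a properly efficient point in the sense of Geoffrion~\cite{Ge}.

\begin{thm}\label{thm:general}
Let $p\ge2$.
\begin{enumerate}
\item[(a)] If $(S,A)$ is identifiable, then $A$ is reverse well-ordered and every nonempty countable subset of $S$ has a corner.
\item[(b)] If $A$ is reverse well-ordered and every nonempty countable subset of $S$ has a sharp corner, then $(S,A)$ is identifiable.
\item[(c)] If $S$ is bounded and $A\subset(0,1/2]$, the condition in (a) is necessary and sufficient.
\end{enumerate}
\end{thm}

For the usual constraints this gives an exact answer at every shape. Let $M_q(\sigma)=(p^{-1}\sum_k\sigma_k^q)^{1/q}$ for real $q\ne0$, and let $M_0$ be the geometric mean.

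\begin{thm}\label{thm:examples}
Let $p\ge2$ and let $A$ be reverse well-ordered, for example $A=\{1\}$.
\begin{enumerate}
\item[(a)] If $S$ is convex, then $(S,A)$ is identifiable if and only if no point of $S$ is strictly smaller than another in every coordinate.
\item[(b)] If $S=\{\sigma:M_q(\sigma)\in J\}$ for a nonempty $J\subset(0,\infty)$, then $(S,A)$ is identifiable if and only if $J$ is well-ordered and either $q\le1$ or $p=2$.
\end{enumerate}
\end{thm}

Thus a fixed value of $\prod_k\sigma_k$, the analogue of the equal volume constraint in clustering~\cite{CG}, gives identifiability in every dimension. A fixed value of $\sum_k\sigma_k^2$ does so for $p=2$ but not for $p\ge3$. Next, the number $1/2$ in Theorem~\ref{thm:general} cannot be increased.

\begin{thm}\label{thm:half}
There is a bounded countable set $S\subset(0,\infty)^2$ such that $(S,\{\alpha\})$ is identifiable if and only if $\alpha\le1/2$.
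\end{thm}

Finally, a countable mixture can be unique even among mixtures that are not countable.

\begin{thm}\label{thm:atoms}
Fix $\alpha$ and a Borel set $S$. Suppose that some coordinate is constant on $S$, or that every point of $S$ is a sharp corner of $S$. If Borel distributions $G_1,G_2$ on $\R^p\times S\times\{\alpha\}$ give the same mixture, then $G_1(\{\theta\})=G_2(\{\theta\})$ for every $\theta$. In particular, $G_1=G_2$ if $G_1$ is discrete.
\end{thm}

The proof of Theorem~\ref{thm:examples} shows that this covers the identifiable convex Borel sets and the identifiable level sets of $M_q$. The continuous part of $G$ is not determined once $S$ has two points $\sigma,\tau$, since $f_{\sigma,\alpha}*f_{\tau,\alpha}$ is a location mixture at either scale.

We call a finite signed Borel measure $\nu$ on the parameter space \emph{null} if $\int L(\cdot;\theta)\,d\nu\equiv0$. Equivalently, $\int e^{i\ip\mu t}\phi_{\sigma,\alpha}(t)\,d\nu=0$ for all $t$. A null measure has total mass zero. If it is nonzero, its normalized positive and negative parts are different distributions with the same mixture. So $(S,A)$ is identifiable if and only if $\R^p\times S\times A$ carries no nonzero discrete null measure.

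The criterion of finite linear independence~\cite{YS} no longer suffices, and we prepare four lemmas instead. The first two give uniqueness and the last two construct null measures. Lemma~\ref{lem:pole} follows the idea in~\cite{Shi} of freezing all variables but one and approaching a complex zero of the denominator. Our zeros need not be isolated from one another, so we stay inside a strip and use dominated convergence.

\begin{lem}\label{lem:pole}
Let $\nu$ be null, $\theta^0=(\mu^0,\sigma^0,\alpha^0)$, $1\le k\le p$ and $\delta,\bar\alpha>0$. Suppose that $|\nu|$-almost every $(\mu,\sigma,\alpha)$ satisfies $\alpha\le\bar\alpha$, $\sigma_k\ge\sigma_k^0$, and at least one of $\alpha\le\alpha^0$ and $\sigma_k\ge\sigma_k^0+\delta$. Then $\nu(\{\theta^0\})=0$.
\end{lem}

\begin{proof}
Take $k=1$, put $s=\sigma_1^0$, and write $x=(z,y)$ with $y=(y_2,\dots,y_p)$. Set
\[
B_\theta(y)=1+\sum_{l\ge2}e^{-(y_l-\mu_l)/\sigma_l},\qquad m_\theta(y)=\mu_1-\sigma_1\log B_\theta(y).
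\]
Then
\begin{equation}\label{eq:slice}
L((z,y);\theta)=B_\theta(y)^{-\alpha}\big[1+e^{-(z-m_\theta(y))/\sigma_1}\big]^{-\alpha}.
\end{equation}
Suppose that $\sigma_1=s$, $\alpha=\alpha^0$ and $m_\theta\equiv m_{\theta^0}$. Letting all $y_l\to\infty$ gives $\mu_1=\mu_1^0$. Then $B_\theta\equiv B_{\theta^0}$, and so $\theta=\theta^0$. The zero set of a nonzero real analytic function has Lebesgue measure zero. By Fubini's theorem we can therefore fix $y$ such that
\begin{equation}\label{eq:generic}
|\nu|\{\theta\ne\theta^0:\ \sigma_1=s,\ \alpha=\alpha^0,\ m_\theta(y)=m_{\theta^0}(y)\}=0.
\end{equation}
When $p=1$ there is no $y$ and this set is empty.

For $\rho>0$ and $|\vartheta|<\pi$ we have
\[
|1+\rho e^{i\vartheta}|\ge\operatorname{Re}\big(e^{-i\vartheta/2}(1+\rho e^{i\vartheta})\big)\ge\cos(\vartheta/2).
\]
Hence \eqref{eq:slice}, with the principal branch, is holomorphic in the strip $|\operatorname{Im}z|<\pi s$. Its modulus there is at most $\cos(\operatorname{Im}z/(2\sigma_1))^{-\alpha}\le\cos(\operatorname{Im}z/(2s))^{-\bar\alpha}$. Its integral against $\nu$ is thus holomorphic. This integral vanishes on $\R$, and so it vanishes in the strip.

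Put $z=m_{\theta^0}(y)+i(\pi-\varepsilon)s$ with $0<\varepsilon<1$, and multiply the integrand by $(1-e^{i\varepsilon})^{\alpha^0}$, which has modulus $(2\sin(\varepsilon/2))^{\alpha^0}$. The product is bounded by $2^{\alpha^0}$ if $\alpha\le\alpha^0$, and by $2^{\alpha^0}\cos(\pi s/(2s+2\delta))^{-\bar\alpha}$ if $\sigma_1\ge s+\delta$.

If $\sigma_1>s$ or $m_\theta(y)\ne m_{\theta^0}(y)$, the bracket in \eqref{eq:slice} has a nonzero limit as $\varepsilon\to0$, so the product tends to zero. Otherwise $\alpha\le\alpha^0$ and the product equals $B_\theta(y)^{-\alpha}(1-e^{i\varepsilon})^{\alpha^0-\alpha}$. Dominated convergence and \eqref{eq:generic} give $B_{\theta^0}(y)^{-\alpha^0}\nu(\{\theta^0\})=0$.
\end{proof}

Formula \eqref{eq:cf} and Stirling's formula are used in~\cite{Shi} to separate finitely many scale vectors by their rates of decay. With infinitely many scale vectors the rates may tie or accumulate. We use instead a direction orthogonal to $\sigma$, along which the scale vector appears as a frequency in the variable $\log r$. We then extract this frequency by averaging, as in Wiener's classical recovery of atoms from a Fourier transform. Below, $\tau_K$ denotes $\tau$ with its coordinates outside $K$ replaced by zero.

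\begin{lem}\label{lem:corner}
Let $\sigma,a,b,c$ be as in the definition of a corner, let $\omega=a-b$, and let $K$ be the support of $\omega$. Let $\nu$ be null, and suppose that $|\nu|$-almost every $(\mu,\tau,\alpha)$ satisfies \eqref{eq:corner} and $\alpha\le\bar\alpha$. Assume one of the following:
\begin{enumerate}
\item[(i)] $c>0$;
\item[(ii)] $\bar\alpha=1/2$ and $\tau$ stays in a bounded set.
\end{enumerate}
Then for every real $\ell$ the restriction of $\nu$ to $\Lambda_\ell=\{(\mu,\tau,\alpha):\tau_K=\sigma_K,\ \ip\mu\omega=\ell\}$ is null.
\end{lem}

\begin{proof}
By Fubini's theorem, almost every $u\in\R^p$ has the following property: for $|\nu|$-almost every $(\mu,\tau,\alpha)$,
\begin{equation}\label{eq:u}
\ip{\tau-\tau_K+\sigma_K}u\ne0,\qquad\text{and}\qquad\ip{\tau_K-\sigma_K}u\ne0\ \text{ unless }\tau_K=\sigma_K.
\end{equation}
Fix such a $u$. For $r\ge1$ put $t=r\omega+u$ and
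\[
\Phi_r(\tau,\alpha)=r^{-|K|/2}e^{\pi r}\phi_{\tau,\alpha}(t).
\]
Write $X=\ip a\tau$, $Y=\ip b\tau$ and $Z=\max\{X,Y\}\ge1$. Note that $h_\tau(r\omega)=rZ$ and $|h_\tau(t)-h_\tau(t')|\le\sum_k\tau_k|t_k-t_k'|$ for any $t'$.

\emph{Step 1: a uniform bound.} We show that $|\Phi_r|\le C$ for $r\ge r_0$, with $C$ and $r_0$ independent of $(\tau,\alpha)$. By \eqref{eq:beta} we may take $\alpha=\bar\alpha$. In case (ii) we have $h_\tau(t)\ge r-C$, and the factors before the exponential in \eqref{eq:size} have product at most $Cr^{|K|/2}$. This proves the bound.

In case (i), put $D=r(Z-1)$ and $V=\sum_{k\notin K}\tau_k|u_k|$. By \eqref{eq:corner}, $r|X-Y|\le D/c$. For $k\in K$ we have $\tau_k\le CZ=C(1+D/r)$. Let $t'=r\omega+u-u_K$. Then $h_\tau(t')=\max\{rX+V_1,rY+V_2\}$ with $V_1,V_2\ge0$ and $V_1+V_2=V$. Thus
\[
h_\tau(t')\ge r+D,\qquad h_\tau(t')\ge r\min\{X,Y\}+V/2\ge r-D/c+V/2.
\]
A convex combination with a small weight on the second inequality gives $h_\tau(t')\ge r+2\eta(D+V)$, where $\eta>0$ depends only on $c$. Since $|h_\tau(t)-h_\tau(t')|\le C(1+D/r)$, we get
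\[
h_\tau(t)\ge r+\eta(D+V)-C\qquad(r\ge r_0).
\]
Also $|\ip\tau t|\le C(1+D+V)$. Moreover $1+\tau_k|t_k|$ is at most $Cr(1+D)$ for $k\in K$, and at most $1+V$ for $k\notin K$. Now \eqref{eq:size} gives $|\Phi_r|\le C(1+D+V)^Ce^{-\pi\eta(D+V)}$, which is bounded.

\emph{Step 2: the limit at a fixed parameter.} If $Z>1$, then $\Phi_r\to0$ by \eqref{eq:size}. For $Z=1$ we use Stirling's formula in the form
\begin{equation}\label{eq:stirling}
\Gamma(\beta+iv+iwr)\sim\sqrt{2\pi}\,(iw)^{\beta-1/2+iv}\;r^{\beta-1/2+iv+iwr}\;e^{-\pi|w|r/2}\;e^{irw(\log|w|-1)}
\end{equation}
as $r\to\infty$, for fixed $\beta>0$ and real $v$ and $w\ne0$. The slopes $w$ of the gamma factors in $\phi_{\tau,\alpha}(t)$ are $X-Y$ and $-\tau_k\omega_k$. They sum to zero, so the terms $r^{iwr}$ cancel. Their absolute values sum to $2Z=2$.

If $X=Y=1$, only the factors with $k\in K$ depend on $r$, and the others are the same as in $\phi_{\tau,\alpha}(u)$. Therefore
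\begin{equation}\label{eq:wall}
\Phi_r=\gamma(\tau_K)\,\phi_{\tau,\alpha}(u)\,e^{i\lambda(\tau_K)r}\,r^{-i\ip{\tau_K}u}+o(1),
\end{equation}
where $\gamma(\tau_K)\ne0$ and $\lambda(\tau_K)\in\R$ depend on the parameter only through $\tau_K$.

If $Z=1$ and $X\ne Y$, we are in case (ii). Applying \eqref{eq:stirling} also to the first factor gives
\begin{equation}\label{eq:offwall}
\Phi_r=\gamma'e^{i\lambda'r}\,r^{\alpha-1/2+i\ip{\tau-\tau_K}u}+o(1),
\end{equation}
with $\gamma'$ and real $\lambda'$ independent of $r$, and with $\alpha\le1/2$.

\emph{Step 3: averaging.} For real $\lambda,\beta$,
\[
\lim_{R\to\infty}\frac1{\log R}\int_{r_0}^Re^{i\lambda r}r^{i\beta}\,\frac{dr}r=
\begin{cases}1,&\lambda=\beta=0,\\0,&\text{otherwise.}\end{cases}
\]
Indeed, in the second case the integral is bounded in $R$, by integration by parts if $\lambda\ne0$ and directly if $\lambda=0$.

Since $\nu$ is null, $\int e^{i\ip\mu t}\Phi_r\,d\nu=0$. Multiply this by $e^{-i(\ell+\lambda(\sigma_K))r}r^{i\ip{\sigma_K}u}$ and take the above average. By Step 1 we may average under the integral sign. Parameters with $Z>1$ contribute nothing. Neither do those in \eqref{eq:offwall}, because either $\alpha<1/2$ or the first condition in \eqref{eq:u} applies. By the second condition, a parameter in \eqref{eq:wall} contributes only if $\tau_K=\sigma_K$, and then only if $\ip\mu\omega=\ell$. Conversely, $X=Y=1$ on $\Lambda_\ell$. We obtain
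\[
\gamma(\sigma_K)\int_{\Lambda_\ell}e^{i\ip\mu u}\phi_{\tau,\alpha}(u)\,d\nu=0.
\]
So the integral vanishes for almost every $u$, and by continuity for every $u$.
\end{proof}

The next lemma turns continuous relations into discrete ones. Its iteration is the one in Banach's open mapping theorem. Absolutely convergent expansions of this kind were studied by Brown, Shields and Zeller~\cite{BSZ} and Bonsall~\cite{Bo}.

\begin{lem}\label{lem:discrete}
Let $(f_n)$ be a countable family of probability densities on $\R^p$. Suppose that each member can be written as $f_n=\sum_mg_{nm}*f_m$ with real $g_{nm}\in L^1$ and $\sum_m\|g_{nm}\|_1<\infty$. Then each member has an expansion in $L^1$ of the form
\[
f_n=\sum_jd_j\,f_{n_j}(\cdot-y_j),\qquad d_j\in\R,\quad\sum_j|d_j|<\infty,\quad y_j\in\R^p\setminus\{0\}.
\]
\end{lem}

\begin{proof}
Let $\mathcal X$ be the space of functions $F=\sum_mg_m*f_m$ with real $g_m$ and $\sum_m\|g_m\|_1<\infty$. Let $\|F\|_*$ be the infimum of this sum over all representations. Then $\|F\|_1\le\|F\|_*$, and $\mathcal X$ contains all translates of the $f_n$.

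Given $g\in L^1$, divide $[-l,l)^p$ into cubes $Q$ of side $1/l$, and let $\rho_l$ put the mass $\int_Qg$ at the center of each $Q$. No center is the origin, and the total variation of $\rho_l$ is at most $\|g\|_1$. By continuity of translation, $\rho_l*g'\to g*g'$ in $L^1$ for every $g'\in L^1$. Dominated convergence then gives
\[
\|g*f_n-\rho_l*f_n\|_*\le\sum_m\|g*g_{nm}-\rho_l*g_{nm}\|_1\longrightarrow0.
\]

Now let $F\in\mathcal X$ and $\varepsilon>0$. Take a nearly optimal representation of $F$, truncate it, and apply this approximation to each term. We get a finite combination $P$ of translates of the $f_m$ by nonzero vectors with $\|F-P\|_*<\varepsilon$. The absolute values of its coefficients sum to at most $\|F\|_*+\varepsilon$.

Start with $F_0=f_n$. Choose $P_i$ in this way for $F_i$ with $\varepsilon=2^{-i}$, and put $F_{i+1}=F_i-P_i$. Then $\|F_{i+1}\|_*<2^{-i}$, so $f_n=\sum_iP_i$ and the coefficients are absolutely summable.
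\end{proof}

For logistic densities, such an expansion gives a discrete null measure. This measure is nonzero because the atom at location $0$ is not cancelled.

\begin{lem}\label{lem:fail}
The pair $(S,A)$ is not identifiable in either of the following cases.
\begin{enumerate}
\item[(a)] $A$ contains a strictly increasing sequence.
\item[(b)] There is a nonempty countable $T\subset S$ such that, for every $\sigma\in T$ and $t\ne0$, some $\tau\in T$ has $h_\tau(t)<h_\sigma(t)$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Let $\alpha_1<\alpha_2<\cdots$ lie in $A$, and let $f_n$ be the univariate density with distribution function $(1+e^{-z})^{-\alpha_n}$. By \eqref{eq:beta}, $f_n=g_n*f_{n+1}$, where $g_n$ is the density of the logarithm of a beta variable. Lemma~\ref{lem:discrete} gives
\[
(1+e^{-z})^{-\alpha_1}=\sum_jd_j\,(1+e^{y_j-z})^{-\alpha_{n_j}},\qquad y_j\in\R\setminus\{0\}.
\]
Fix $\sigma\in S$ and substitute $e^{-z}=\sum_ke^{-x_k/\sigma_k}$. This yields $L(x;0,\sigma,\alpha_1)=\sum_jd_jL(x;y_j\sigma,\sigma,\alpha_{n_j})$.

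(b) Fix $\alpha\in A$ and omit it from the notation. Let $\sigma\in T$. By compactness of the unit sphere and homogeneity, there are $\tau^1,\dots,\tau^N\in T$ and $\eta>0$ with $\min_jh_{\tau^j}(t)\le h_\sigma(t)-\eta|t|$ for all $t$. Define
\[
m_j=\frac{\phi_\sigma\overline{\phi_{\tau^j}}}{\sum_l|\phi_{\tau^l}|^2},\qquad\text{so that}\qquad\phi_\sigma=\sum_jm_j\phi_{\tau^j}.
\]
By \eqref{eq:der}, each derivative of $m_j$ is bounded by a polynomial in $|t|$ times $|\phi_\sigma|/\max_l|\phi_{\tau^l}|$. By \eqref{eq:size}, this ratio is at most a polynomial times $e^{-\pi\eta|t|}$. So $m_j$ is a Schwartz function. Since $m_j(-t)=\overline{m_j(t)}$, it is the Fourier transform of a real $g_j\in L^1$. Hence $f_\sigma=\sum_jg_j*f_{\tau^j}$, and Lemma~\ref{lem:discrete} applies to the family $(f_\sigma)_{\sigma\in T}$.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:product}}:
\begin{proof}
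Suppose that $S_k$ is well-ordered and $A$ is reverse well-ordered. Then $A$ is bounded. Let $\nu$ be a nonzero discrete null measure on $\R^p\times S\times A$, and let $s$ be the least value of $\sigma_k$ among its atoms. Since $S_k$ is well-ordered, it misses some interval $(s,s+\delta)$. Among the atoms with $\sigma_k=s$, choose $\theta^0$ of greatest shape. Lemma~\ref{lem:pole} gives $\nu(\{\theta^0\})=0$, a contradiction.

Conversely, if $A$ is not reverse well-ordered, apply Lemma~\ref{lem:fail}(a). If no $S_k$ is well-ordered, then $S$ contains a sequence $\sigma^n$ that decreases strictly in every coordinate. We have $h_{\sigma^{n+1}}(t)<h_{\sigma^n}(t)$ for $t\ne0$, so Lemma~\ref{lem:fail}(b) applies.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:general}}:
\begin{proof}
(a) The condition on $A$ follows from Lemma~\ref{lem:fail}(a). Suppose that a nonempty countable $T\subset S$ has no corner, and let $\sigma\in T$ and $t\ne0$. There are nonzero $a,b\ge0$ with disjoint supports such that $t^+$ and $t^-$ are nonnegative combinations of $a$ and $b$. Indeed, take $t^+$ and $t^-$ if both are nonzero. Otherwise split the nonzero one into two parts or, if it has only one nonzero coordinate, take it together with another coordinate vector.

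Normalize so that $\ip a\sigma=\ip b\sigma=1$. As $\sigma$ is not a corner, some $\tau\in T$ has $\ip a\tau<1$ and $\ip b\tau<1$. Then $h_\tau(t)<h_\sigma(t)$, and Lemma~\ref{lem:fail}(b) shows that $(S,A)$ is not identifiable.

(b) and (c). Let $\nu$ be a nonzero discrete null measure, and let $T$ be the set of scale vectors of its atoms. Choose a corner $\sigma$ of $T$, sharp in case (b), and an atom $(\mu^0,\sigma,\alpha^0)$ of $\nu$. Apply Lemma~\ref{lem:corner} with $\ell=\ip{\mu^0}\omega$. The restriction of $\nu$ to $\Lambda_\ell$ is a nonzero discrete null measure, and for $k\in K$ the $k$th scale is constant on it. This contradicts Theorem~\ref{thm:product}.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:examples}}:
\begin{proof}
We begin with two observations. First, a sequence that decreases strictly in every coordinate has no corner.

Second, let $w\in[0,\infty)^p$ have at least two nonzero coordinates, and suppose that $\sigma$ minimizes $\ip w\cdot$ on $T$. Then $\sigma$ is a sharp corner of $T$. To see this, write $w/\ip w\sigma=\vartheta a+(1-\vartheta)b$ with $0<\vartheta<1$ and $a,b$ as in the definition. With $X=\ip a\tau$, $Y=\ip b\tau$ and $c=\min\{\vartheta,1-\vartheta\}$,
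\[
\max\{X,Y\}\ge\vartheta X+(1-\vartheta)Y+c|X-Y|\ge1+c|X-Y|.
\]

(a) If one point of $S$ is strictly smaller than another in every coordinate, the segment between them contains a strictly decreasing sequence, and Theorem~\ref{thm:general}(a) applies. Otherwise the symmetric convex set $S-S$ misses the open positive orthant. Separating the two sets gives $w\ge0$, $w\ne0$, with $\ip wv\le0$ on $S-S$. By symmetry, $\ip w\cdot$ is constant on $S$. If $w$ has one nonzero coordinate, use Theorem~\ref{thm:product}. If it has more, every point is a sharp corner of $S$, and we use Theorem~\ref{thm:general}(b).

(b) If $J$ is not well-ordered, $S$ contains a strictly decreasing sequence on the diagonal. So let $J$ be well-ordered. Then $M_q$ attains its minimum on any nonempty $T\subset S$, say at $\sigma$.

If $q\le1$, then $M_q$ is concave, so $\ip{\nabla M_q(\sigma)}{\tau-\sigma}\ge M_q(\tau)-M_q(\sigma)\ge0$ on $T$. The gradient has positive coordinates, and hence $\sigma$ is a sharp corner.

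If $q>1$ and $p=2$, put $X=\tau_1/\sigma_1$, $Y=\tau_2/\sigma_2$ and $\vartheta=\sigma_1^q/(\sigma_1^q+\sigma_2^q)$. Then $\vartheta X^q+(1-\vartheta)Y^q\ge1$ on $T$. By symmetry assume $X\ge Y$, so that $X\ge1$. If $Y\ge1$ or $X\ge2$, then $X-Y\le2(X-1)$. Otherwise
\[
(1-\vartheta)(1-Y)\le(1-\vartheta)(1-Y^q)\le X^q-1\le q2^q(X-1).
\]
In all cases $X-Y\le C(X-1)$, so $\sigma$ is again a sharp corner. Theorem~\ref{thm:general}(b) gives identifiability in these two situations.

Finally, let $q>1$ and $p\ge3$. Let $T$ be a countable dense subset of one level set of $M_q$ in $S$. Take any $\sigma\in T$ and any $a,b$ as in the definition of a corner. There is a small $v\ne0$ orthogonal to both $a$ and $b$. By strict convexity of $\sum_k\sigma_k^q$, we may choose its sign so that $M_q(\sigma+v)>M_q(\sigma)$. Scaling $\sigma+v$ down to the level set gives a point $\tau$ with $\ip a\tau=\ip b\tau<1$. By density, some point of $T$ also has both values below $1$. Thus $T$ has no corner, and Theorem~\ref{thm:general}(a) applies.
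\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:half}}:
\begin{proof}
\emph{The set.} For $n\ge2$ let
\[
\tau_n=(1+2^{-n},\,1-1/n),\qquad\tau_n'=(1-1/n,\,1+2^{-n}).
\]
Call two points \emph{opposite} if one has the strictly larger first coordinate and the other has the strictly larger second coordinate. The points $(1,1)$, $\tau_n$, $\tau_n'$ are pairwise opposite.

Start with the point $(1,1)$ and the open box $(1/2,2)^2$. Given a point $\sigma$ with an open box around it, let its children be the coordinatewise products $\sigma\tau_n$ and $\sigma\tau_n'$ for $n\ge N_\sigma$. Here $N_\sigma$ is so large that they all lie in the box. Give the children open boxes inside that of $\sigma$ whose projections on each axis are pairwise disjoint and avoid the projection of $\sigma$. This is possible because the projections of the children are distinct and accumulate only at that of $\sigma$.

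Let $S$ be the union of all generations. Each point lies in the boxes of all its ancestors, so any two points of $S$ are opposite. Hence every point is a corner of $S$, and Theorem~\ref{thm:general}(c) gives identifiability for $\alpha\le1/2$.

\emph{Reduction for $\alpha>1/2$.} Let $\phi,\phi_n,\phi_n'$ be the functions \eqref{eq:cf} at the scales $(1,1),\tau_n,\tau_n'$. Let $\|m\|_{\mathcal W}$ be the $L^1$ norm of the inverse Fourier transform of $m$. We claim that, for every large $N$,
\begin{equation}\label{eq:claim}
\phi=\sum_{n\ge N}(m_n\phi_n+m_n'\phi_n')\quad\text{with}\quad\sum_{n\ge N}\big(\|m_n\|_{\mathcal W}+\|m_n'\|_{\mathcal W}\big)<\infty.
\end{equation}
Invert the Fourier transform, take real parts and rescale the coordinates. Then \eqref{eq:claim} expresses each $f_{\sigma,\alpha}$, $\sigma\in S$, through its children as Lemma~\ref{lem:discrete} requires. So the claim will finish the proof.

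The norm $\|\cdot\|_{\mathcal W}$ is unchanged by invertible linear substitutions and by multiplication by $e^{i\ip yt}$. By the Cauchy--Schwarz inequality and Plancherel's theorem,
\begin{equation}\label{eq:wiener}
\|m\|_{\mathcal W}\le C\big(\|m\|_2+\|\partial_1m\|_2+\|\partial_2m\|_2+\|\partial_1\partial_2m\|_2\big).
\end{equation}
Take a smooth partition of unity $1=\sum_{n\ge N}\chi_n$ in which $\chi_N$ has compact support and, for $n>N$, $\chi_n(t)=\chi(2^{-n}t)$ with $\chi$ supported in $1/2\le|t|\le2$. Let $m_N=\chi_N\phi/\phi_N$ and $m_N'=0$. Put $v=t_1+t_2$ and $\zeta_n=\zeta(v/n^3)$, where $\zeta$ is smooth, equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. For $n>N$ write
\[
\chi_n\phi=\frac{\chi_n(1-\zeta_n)\phi\,\overline{\phi_n}}{|\phi_n|^2+|\phi_n'|^2}\,\phi_n+\frac{\chi_n(1-\zeta_n)\phi\,\overline{\phi_n'}}{|\phi_n|^2+|\phi_n'|^2}\,\phi_n'+\frac{\chi_n\zeta_n\phi}{\phi_n}\,\phi_n.
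\]
We show that the norms of these three fractions are summable.

\emph{The first two fractions.} Let $h=h_{(1,1)}$. For $|t|\le2^{n+1}$,
\begin{equation}\label{eq:gain}
h_{\tau_n}\le h+2,\qquad\min\{h_{\tau_n},h_{\tau_n'}\}\le h-|v|/(2n)+2.
\end{equation}
Indeed, replacing $1+2^{-n}$ by $1$ changes these functions by at most $2$. Suppose that $|t_1|\ge|t_2|$, and lower the first scale from $1$ to $1-1/n$. If $t_1t_2\ge0$, this lowers $h$ by $|t_1|/n\ge|v|/(2n)$. Otherwise it lowers $h$ by $\min\{|t_1|/n,|v|\}\ge|v|/n$. The case $|t_2|\ge|t_1|$ is symmetric.

The first two fractions are supported where $|v|\ge n^3$. By \eqref{eq:size}, \eqref{eq:der} and \eqref{eq:gain}, they and their derivatives up to order two are $O(2^{Cn}e^{-\pi n^2/2})$. Their supports have area $O(4^n)$, so their norms are summable by \eqref{eq:wiener}.

\emph{The third fraction.} Write $t=(r+v,-r)$. On the support, $|v|\le2n^3$ and $|r|\asymp2^n$. We treat the part with $r>0$, the other being the same. Let $m=\phi/\phi_n$. Since $\ip{\tau_n}t\asymp2^n/n$, \eqref{eq:size} and \eqref{eq:gain} give
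\[
|m|\le Cn^C2^{-n(\alpha-1/2)}.
\]
Each gamma factor of $\phi$ or $\phi_n$ that depends on $r$ has an argument $\beta+i(wr+w'v)$ with $\beta\in\{1,\alpha\}$, $1/n\le|w|\le2$ and $|w'|\le2$. For $\operatorname{Re}z\ge1/2$, the digamma function satisfies $\psi(z)=\log z+O(1/|z|)$ and $\psi'(z)=O(1/|z|)$. At such an argument, therefore,
\[
\psi=\log r+\log|w|+\tfrac{i\pi}2\operatorname{sgn}w+O(n^42^{-n}).
\]
For each of $\phi$ and $\phi_n$ the slopes $w$ sum to zero. Their absolute values sum to $2$ and $2+2^{1-n}$, respectively. It follows that, for a real constant $\lambda_n$,
\[
\partial_r\log m=i\lambda_n+O(n^42^{-n}),\qquad\partial_v\log m=O(n),\qquad\partial_r\partial_v\log m=O(n2^{-n}).
\]
Regard $\Psi=e^{-i\lambda_nr}\chi_n\zeta_nm$ as a function of $(\rho,v)$, where $\rho=2^{-n}r$. Then $\Psi$, $\partial_\rho\Psi$, $\partial_v\Psi$ and $\partial_\rho\partial_v\Psi$ are all $O(n^C2^{-n(\alpha-1/2)})$, and their supports have area $O(n^3)$. By \eqref{eq:wiener} and the invariance of the norm, the third fraction has norm $O(n^C2^{-n(\alpha-1/2)})$. This is summable because $\alpha>1/2$, and \eqref{eq:claim} is proved.
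\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:atoms}}:
\begin{proof}
The measure $\nu=G_1-G_2$ is null. Let $\theta^0=(\mu^0,\sigma,\alpha)$ with $\sigma\in S$. If some coordinate is constant on $S$, Lemma~\ref{lem:pole} gives $\nu(\{\theta^0\})=0$. If $\sigma$ is a sharp corner of $S$, Lemma~\ref{lem:corner} with $\ell=\ip{\mu^0}\omega$ shows that $\nu$ is null on a set which contains $\theta^0$ and on which one scale coordinate is constant. We apply Lemma~\ref{lem:pole} to this restriction. Finally, if $G_1$ is discrete, the atoms common to $G_1$ and $G_2$ carry all the mass of both.
\end{proof}

For arbitrary sets $S$ and shapes above $1/2$, including $\alpha=1$, we have not obtained an exact criterion. The necessary condition in Theorem~\ref{thm:general}(a) is not sufficient, by Theorem~\ref{thm:half}. The sufficient condition in Theorem~\ref{thm:general}(b) is not necessary, since $\{1\}\times((1,2)\cap\mathbb Q)$ has no sharp corner and is identifiable by Theorem~\ref{thm:product}.

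\medskip
\noindent\textbf{Open Problem}: For $p\ge2$ and $\alpha>1/2$, describe all sets $S$ for which $(S,\{\alpha\})$ is identifiable.

\section{Conclusions}

We have extended the identifiability of multivariate logistic mixtures from finitely many to countably many components, with arbitrary locations and weights. We first obtained a necessary and sufficient condition for product parameter sets. We then did the same for convex sets of scale vectors, for power mean constraints, and for all bounded sets when the shapes are at most $1/2$. For the original model, fixing one scale coordinate, or the sum or product of the scales, makes a countable mixture unique among all mixtures under that constraint. The description of all identifiable sets for shapes above $1/2$ remains open.

\end{document}
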